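# A Limitation of Uniform Convergence at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence may fail over a learnable class, and it may fail over the outputs of a particular algorithm. One can still hope to recover it by choosing a better algorithm, supplying more data, and letting the set of hypotheses depend on the distribution. We show that this is impossible in general.

We exhibit a single partial concept class of VC dimension one with the following property. For every learner and every sample size there is a realizable distribution on which the learner's typical accurate outputs nearly fit *every labeling* of a typical sample. Hence the tightest algorithm- and distribution-dependent uniform convergence bound is nearly vacuous, although the class is learnable from $O(\log(1/\delta)/\epsilon)$ examples. We also determine the cost on finite domains. For VC dimension $d$ and $N$ points, learning with a uniform convergence guarantee takes $\Theta(d\log(N/d))$ examples in the worst case.

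## 1 Introduction

The usual way to prove that an algorithm generalizes is to place its output in a set of hypotheses whose empirical and true errors are uniformly close. For binary classification with total concepts, this method captures learnability. Elsewhere, uniform convergence over the whole class can fail for learnable problems, including stochastic convex optimization [18], multiclass learning [7], and learning of partial concepts [2].

The method has a much more flexible form, in which the set depends on the algorithm and on the distribution. Nagarajan and Kolter [12] formalized this form and showed that it fails for gradient descent on certain distributions, in a dimension chosen according to the sample size. Related failures are known for interpolating linear predictors [13, 20]. These results concern particular algorithms, and Nagarajan and Kolter note that explicit regularization might restore uniform convergence. Likewise, Dauber et al. [8] rule out implicit-bias explanations of SGD and propose looking for a variant that has one. Such hopes are sometimes justified. Amir, Livni and Srebro [4] obtain near-optimal rates for generalized linear models from a distribution-dependent ball.

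These works leave a basic question open:

> Is every learnable problem learnable by *some* algorithm that, given *enough* examples, admits a distribution-dependent uniform convergence bound?

We answer it in the negative. For one fixed, distribution-free learnable class, no algorithm and no amount of data suffice. Moreover, the learner's typical outputs essentially shatter the sample. Thus the ability to fit random labels, observed for neural network architectures in [19], can be unavoidable even among accurate classifiers trained on clean data.

The closest result that covers all learners is due to Alon, Hanneke, Holzman and Moran [2]. They give a partial class of VC dimension one that cannot be learned with outputs in a fixed class of finite VC dimension. Their theorem concerns a learner's entire range over all distributions, so it leaves distribution-dependent sets available.

Our proof builds on the method by which Livni and Moran [11] ruled out PAC-Bayes analyses of thresholds. Ramsey theory finds a subdomain on which an arbitrary learner sees only the combinatorial type of its input, and the hard distribution is placed there. This use of Ramsey theory originates in differential privacy [3, 5].

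## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X$ be countable. A *partial concept* is a map $h:\mathcal X\to\{-1,+1,*\}$, and its *support* is $\{x:h(x)\ne *\}$. A class shatters a set if it realizes all $\pm1$ labelings of that set. A distribution $D$ on $\mathcal X\times\{\pm1\}$ is *realizable* if some concept in the class satisfies $h(x)=y$ almost surely.

A *classifier* is a function $Q:\mathcal X\to[0,1]$, where $Q(x)$ is the probability of predicting $+1$. This includes ordinary hypotheses and Gibbs classifiers. Its loss is
$$\ell(Q;x,+1)=1-Q(x),\qquad \ell(Q;x,-1)=Q(x).$$
We write $L_D(Q)$ and $L_S(Q)$ for the true and empirical losses.

A *learner* is any map $A$, possibly randomized, from samples of size $m$ to classifiers. Probabilities involving $A(T)$ include its internal randomness, and sets of classifiers are assumed measurable. We call $A$ an $(\epsilon,\delta)$-learner if $\Pr_{T\sim D^m}[L_D(A(T))\le\epsilon]\ge1-\delta$ for every realizable $D$.

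Every partial class of VC dimension $d$ has a learner with expected loss at most $d/(m+1)$, and an $(\epsilon,\delta)$-learner with $m=O(d\log(1/\delta)/\epsilon)$. This is shown in [2] using the one-inclusion algorithm [10].

**The Class of Pairwise Claims.** Let $\mathcal X=\mathbb N$. For $x<x'$ define
$$c(x,x')=(-1)^{\mathrm{bit}_{2x}(x')},\qquad c(x',x)=(-1)^{\mathrm{bit}_{2x+1}(x')},$$
where $\mathrm{bit}_i$ denotes the $i$th binary digit. We read $c(x,x')$ as the label that $x$ claims to have when it meets $x'$. The class $\mathcal H$ consists of the partial concepts under which at least one claim in every pair is true. That is, for all distinct $x,x'$ in the support of $h$,
$$h(x)=c(x,x')\quad\text{or}\quad h(x')=c(x',x).$$
Every pair has a forbidden labeling, so $\mathcal H$ has VC dimension one.

### 2.2 Uniform Convergence Bounds

A uniform convergence analysis of $A$ on $D$ chooses a set $\mathcal W$ that contains $A(T)$ with high probability. It then bounds
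$$\sup_{Q\in\mathcal W}|L_S(Q)-L_D(Q)|$$
for a typical $S\sim D^n$, usually with $n=m$. We allow $\mathcal W$ to depend arbitrarily on $A,D,m,n$, but not on the sample. This includes the tightest algorithm-dependent bound of [12, Definition 3.3].

For quantitative statements, we say that a class is *certifiably learnable from $m$ examples* if there is a learner $A$ such that every realizable $D$ admits a set $\mathcal W$ of classifiers with $L_D\le0.1$ satisfying
$$\Pr_{T\sim D^m}[A(T)\in\mathcal W]\ge0.9,\qquad \Pr_{S\sim D^m}\Big[\sup_{Q\in\mathcal W}|L_S(Q)-L_D(Q)|\le0.1\Big]\ge0.9.$$

## 3 Main Result

**Theorem 1 (Main Result).** *Let $m,n\ge1$ and $\gamma\in(0,1)$, and let $A$ be any learner on $m$ examples. There is a finitely supported distribution $D$, realizable by $\mathcal H$, with the following property.*

*Let $\epsilon\ge0$, and let $\mathcal W$ be any set of classifiers with $L_D\le\epsilon$ such that $\Pr_{T\sim D^m}[A(T)\in\mathcal W]\ge\gamma$. Then, with probability at least $1-\gamma$ over $S=((x_j,y_j))_{j\le n}\sim D^n$, for every $\sigma\in\{\pm1\}^n$ there is $Q\in\mathcal W$ with*
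$$\frac1n\sum_{j=1}^n\ell(Q;x_j,\sigma_j)\ \le\ \alpha:=2\epsilon+\gamma+\sqrt{\frac{\ln(2/\gamma)}{2n}}.$$

The class does not depend on any parameter, and $n$ may be arbitrarily larger than $m$. In the next two corollaries, $A$ is an $(\epsilon,\delta)$-learner for $\mathcal H$, and $D,\alpha$ are as in Theorem 1.

**Corollary 1 (Uniform convergence cannot establish the learnability of $\mathcal H$).** *Let $\mathcal W$ be any set with $\Pr[A(T)\in\mathcal W]\ge\delta+\gamma$. With probability at least $1-\gamma$ over $S\sim D^n$,*
$$\sup_{Q\in\mathcal W}\big(L_S(Q)-L_D(Q)\big)\ge1-\epsilon-\alpha,$$
*and the empirical Rademacher complexity of $\{2Q-1:Q\in\mathcal W\}$ is at least $1-2\alpha$.*

Surrogate losses and hypothesis-dependent penalties do not help. The next statement covers two-sided margin bounds, as well as two-sided PAC-Bayes bounds with a sample-independent prior and any divergence in place of KL.

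**Corollary 2 (Arbitrary complexity measures).** *Let $n=m$. Let $\tilde\ell\ge\ell$ be any real-valued loss and $\Psi$ any function of the classifier, both possibly depending on $A$ and $D$. Suppose that with probability at least $1-\delta$ over $S$,*
$$|\tilde L_S(Q)-\tilde L_D(Q)|\le\Psi(Q)\quad\text{for all }Q.$$
*Then, with probability at least $1-2\delta-\gamma$, the resulting error bound for $Q=A(T)$ satisfies*
$$\tilde L_T(Q)+\Psi(Q)\ge(1-\alpha)/2.$$

One-sided bounds are trivial if $\mathcal W$ may depend on all of $D$, since one can take $\mathcal W=\{Q:L_D(Q)\le\epsilon\}$. If $\mathcal W$ may depend only on the marginal over $\mathcal X$, they fail too, even among classifiers of small training error.

**Corollary 3 (One-sided bounds).** *The class $\mathcal H\cup(-\mathcal H)$ has VC dimension at most $3$. Let $A$ be an $(\epsilon,\delta)$-learner for it. Assign to each marginal a set $\mathcal W$ that contains $A(T)$ with probability at least $\delta+\gamma$ under every realizable distribution with that marginal. Then, for some realizable distribution, with probability at least $1-\gamma$ over a sample of size $n$, the assigned set contains a classifier with empirical error at most $\alpha$ and true error at least $1-\epsilon$.*

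Partial concepts can be traded for additional labels.

**Corollary 4 (Total multiclass classes).** *There is a countable class of total functions with countably many labels, learnable from $O(\log(1/\delta)/\epsilon)$ examples, for which the deviation bound of Corollary 1 holds for every $(\epsilon,\delta)$-learner.*

Finally, on finite domains the bound obtained by counting outputs is optimal.

**Theorem 2 (Finite domains).** *There is a constant $C$ such that the following holds for all $d\ge1$ and $N\ge Cd$. Every partial class of VC dimension at most $d$ on $N$ points is certifiably learnable from $O(d\log(N/d))$ examples, and some such class requires $\Omega(d\log(N/d))$ examples.*

## 4 Technical Overview

No fixed distribution can witness Theorem 1, because a learner that always returns its target has just one output. We must therefore find a distribution for each learner, without any assumption on how the learner works.

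**Technical Comparison with the Work by Livni and Moran [11].** We follow their two steps: make the learner homogeneous, and then exploit homogeneity on typical samples. There are three differences.

1. Thresholds satisfy uniform convergence, so a linear order is not enough. We homogenize with respect to the order together with the claims, using the structural Ramsey theorem.
2. The set $\mathcal W$ contains realized outputs of a randomized learner, so we need concentration as well as homogeneous expectations. We obtain it by homogenizing second moments, in the spirit of proofs of de Finetti's theorem.
3. In [11], homogeneity exposes the location of a training point. Here it forces the learner to confuse points with opposite labels. As in [12], each accurate output then has a typical-looking sample on which it fails.

### 4.1 Proof Sketch and Key Definitions

For illustration, consider the rule that predicts at $x$ the majority of the claims that $x$ makes to the training points. Suppose false claims are rare and are scattered pseudorandomly over pairs. Then the rule is accurate, but it errs on every point that lies to all training points. We will show that every accurate learner behaves in this way somewhere.

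#### 4.1.1 Finding the Distribution: Homogeneity

A *structure* is a finite linearly ordered set with a $\pm1$-valued function $c$ on ordered pairs of distinct elements. A *copy* of a structure is its image under an injection that preserves the order and $c$.

**Definition 1 (Type).** The *type* of a point $x$ over a sample $T$ that does not contain it records three things for every point $x'$ of $T$: whether $x<x'$, the value $c(x,x')$, and the value $c(x',x)$.

For a finite set $P$, write $Q(P)$ for the average of $Q$ over $P$.

**Lemma 1 (Homogeneous Copies).** *For every learner $A$ on $m$ examples, every structure $G$ and every integer $K\ge1$, there is a copy of $G$ in $\mathcal X$ with the following property. Let $T$ be a labeled sample of $m$ distinct points of the copy. Let $P,P'$ be disjoint subsets of the copy, each of size at least $K$, all of whose points have one common type over $T$. Then*
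$$\mathbb E_{Q\sim A(T)}\big[(Q(P)-Q(P'))^2\big]\le 8/K.$$

#### 4.1.2 From Homogeneity to Shattering: Liars

Call $x$ *neutral* for $T$ if all claims between $x$ and the points of $T$ are true. Call it a *liar* if all its claims to these points are false, in which case their claims to $x$ must be true.

A liar with label $y$ has the same type as a neutral point with label $-y$ in the same position. Almost all points are neutral, so an accurate learner labels most neutral points correctly. By homogeneity, it labels most liars incorrectly.

**Wrapping Up.** Liars are rare, but they vary independently across training samples. We select a huge number of training samples whose outputs lie in $\mathcal W$. For a typical $S$ and any subset of it, some of these training samples make that subset liars and the rest of $S$ neutral. Their outputs flip approximately the chosen labels.

## 5 Proofs

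### 5.1 Proof of Theorem 1

Set $\eta=\gamma/6$. Choose an odd prime $q\ge4m/\eta$ and integers
$$B\ge\frac{8m}{\gamma\eta},\qquad t\ge\frac{2^{n+1}(n+1)q^{2mn}}{\gamma\eta^2}.$$
Then choose $k$ large enough that, with $K=q^{2k-m}$,
$$mq^{tm-2k}\le\gamma/4,\qquad \sqrt{8/K}\le\gamma\eta/8.$$

Let $V=\mathbb F_q^{2k}$, equipped with a nondegenerate alternating bilinear form $\omega$. Let $G=[B]\times V\times\{\pm1\}$, ordered so that each *block* $\{b\}\times V\times\{\pm1\}$ is an interval. For distinct points define
$$c\big((b,u,y),(b',u',y')\big)=\begin{cases}-y&\text{if }\omega(u,u')=1,\\ y&\text{otherwise.}\end{cases}$$

Identify $G$ with the copy given by Lemma 1. Let $D$ draw a uniform point $(b,u,y)\in G$ and label it $y$. Since $\omega(u',u)=-\omega(u,u')$ and $q$ is odd, no pair makes two false claims. Thus $D$ is realizable.

Call $T$ *free* if its vectors $v_1,\dots,v_m\in V$ are linearly independent. For such $T$ put
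$$\Gamma_0(T)=\{u:\omega(u,v_s)\notin\{1,-1\}\text{ for all }s\},\qquad \Gamma_1(T)=\{u:\omega(u,v_s)=1\text{ for all }s\}.$$
These are the vectors of the neutral points and of the liars. For uniform $u$, the values $\omega(u,v_s)$ are independent and uniform. The two sets therefore have densities
$$p_0=(1-2/q)^m\ge1-\eta/2,\qquad p_1=q^{-m}\le p_0.$$

For $\phi\in\{0,1\}$ and uniform $x=(b,u,y)$, define
$$\lambda_\phi(T,Q)=\mathbb E\big[\ell(Q;x,(-1)^\phi y)\ \big|\ u\in\Gamma_\phi(T)\big].$$
So $\lambda_0$ is the loss on neutral points, and $\lambda_1$ is the loss on liars with their labels flipped.

**Claim 1.** *For every free $T$, we have $\Pr_{Q\sim A(T)}[\lambda_1>\lambda_0+\eta]\le\gamma/4$.*

**Claim 2.** *Let $(T_1,Q_1),\dots,(T_t,Q_t)$ be fixed pairs whose $tm$ vectors are linearly independent, and suppose $\lambda_0+\lambda_1\le2\epsilon+2\eta$ for each pair. Then the conclusion of Theorem 1 holds for the set $\{Q_1,\dots,Q_t\}$.*

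We first derive the theorem from the claims. Select pairs $(T_i,Q_i)$ one at a time, subject to three requirements:

- the vectors of $T_i$, together with all previously selected vectors, are linearly independent;
- $Q_i\in\mathcal W$;
- $\lambda_1(T_i,Q_i)\le\lambda_0(T_i,Q_i)+\eta$.

Consider a fresh draw $T\sim D^m$, $Q\sim A(T)$. It violates the first requirement with probability at most $mq^{tm-2k}\le\gamma/4$. By Claim 1, it is free and violates the third with probability at most $\gamma/4$. It satisfies the second with probability at least $\gamma$. Hence a suitable pair exists at each of the $t$ steps.

For each selected pair, $\epsilon\ge L_D(Q_i)\ge p_0\lambda_0\ge\lambda_0-\eta/2$. Therefore $\lambda_0+\lambda_1\le2\epsilon+2\eta$, and Claim 2 gives the theorem. ∎

#### 5.1.1 Proof of Claim 1

For $b\in[B]$ and $a\in\{\pm1\}$, let
$$P_\phi(b,a)=\{(b,u,(-1)^\phi a):u\in\Gamma_\phi(T)\}.$$
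The sets $P_0(b,a)$ and $P_1(b,a)$ are disjoint, and each has at least $K$ elements. The quantity $\lambda_\phi$ is the average, over $(b,a)$, of the mean of $\ell(Q;x,a)$ on $P_\phi(b,a)$. Consequently,
$$|\lambda_1-\lambda_0|\le\frac1{2B}\sum_{b,a}\big|Q(P_1(b,a))-Q(P_0(b,a))\big|.$$

Suppose block $b$ contains no point of $T$. Let $x\in P_0(b,a)\cup P_1(b,a)$, and let $(x',y')$ be an example of $T$. By the definitions of $\Gamma_0$ and $\Gamma_1$, we have $c(x,x')=a$ and $c(x',x)=y'$. Whether $x<x'$ depends on $x$ only through $b$. So all these points $x$ have the same type over $T$, and Lemma 1 applies.

At most $m$ blocks meet $T$. By Cauchy–Schwarz,
$$\mathbb E|\lambda_1-\lambda_0|\le m/B+\sqrt{8/K}\le\gamma\eta/4.$$
The claim follows from Markov's inequality. ∎

#### 5.1.2 Proof of Claim 2

For $x=(b,u,y)$ and $\phi\in\{0,1\}$, define
$$\xi_i(x,\phi)=\frac{\mathbf 1[u\in\Gamma_\phi(T_i)]}{p_\phi},\qquad \ell_i(x,\phi)=\ell(Q_i;x,(-1)^\phi y),$$
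$$g(x)=\frac1t\sum_{i=1}^t\sum_{\phi\in\{0,1\}}\xi_i(x,\phi)\,\ell_i(x,\phi).$$
The mean of $g$ under $D$ is the average of $\lambda_0+\lambda_1$ over the pairs, so it is at most $2\epsilon+2\eta$. By Hoeffding's inequality, with probability at least $1-\gamma/2$,
$$\frac1n\sum_{j=1}^n\min\{1,g(x_j)\}\le2\epsilon+2\eta+\sqrt{\frac{\ln(2/\gamma)}{2n}}.\tag{1}$$

Fix a flip pattern $F\in\{0,1\}^n$, and put $w_i=\prod_{j=1}^n\xi_i(x_j,F_j)$. The $tm$ training vectors are linearly independent. Hence their $tmn$ pairings under $\omega$ with the vectors of $S$ are independent and uniform. It follows that $w_1,\dots,w_t$ are independent, have mean $1$, and lie in $[0,q^{mn}]$.

Similarly, conditioned on $x_j$, the variables $w_i\ell_i(x_j,F_j)$ for $i\le t$ are independent and lie in $[0,q^{mn}]$. Their conditional means are $\xi_i(x_j,F_j)\ell_i(x_j,F_j)$, whose average is at most $g(x_j)$. By Chebyshev's inequality, each of the inequalities
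$$\frac1t\sum_iw_i\ge1-\eta,\qquad \frac1t\sum_iw_i\ell_i(x_j,F_j)\le g(x_j)+\eta\quad(j\le n)\tag{2}$$
fails with probability at most $q^{2mn}/(t\eta^2)$. By the choice of $t$, they hold simultaneously for all $2^n$ patterns with probability at least $1-\gamma/2$.

Assume that (1) and (2) hold. Given $\sigma$, choose $F$ with $\sigma_j=(-1)^{F_j}y_j$. For every $j$,
$$\frac{\sum_iw_i\,\ell(Q_i;x_j,\sigma_j)}{\sum_iw_i}\le\min\Big\{1,\frac{g(x_j)+\eta}{1-\eta}\Big\}\le\min\{1,g(x_j)\}+4\eta.$$
Average over $j$ and apply (1). Since $6\eta=\gamma$, the $w$-weighted average of the losses of the $Q_i$ against $\sigma$ is at most $\alpha$. Some $Q_i$ therefore has loss at most $\alpha$. ∎

### 5.2 Proof of Lemma 1

We use the following theorem, specialized to one binary relation.

**Theorem 3 (Nešetřil–Rödl [14]; Abramson–Harrington [1]).** *For all structures $E,G$ and every integer $r$, there is a structure $G'$ with the following property. In every $r$-coloring of the copies of $E$ in $G'$, some copy of $G$ has all its copies of $E$ colored alike.*

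Every structure has a copy in $\mathcal X$. Indeed, given $x_1<\dots<x_s$, we can choose an arbitrarily large integer with any prescribed bits in positions $2x_i$ and $2x_i+1$.

**A Coloring.** Consider a set of $m+2$ points of $\mathcal X$. A *scheme* designates two of them, by their ranks, as test points $x<x'$. It also arranges and labels the remaining points, again by rank, as a sample $T$. Color the set by the list, over all schemes, of the values $\mathbb E_{Q\sim A(T)}[Q(x)Q(x')]$, each rounded down to a multiple of $1/K$. The number of colors is finite.

**Ramsey.** Let $G^+$ be a structure that contains copies of $G$ and of every structure on $m+2K$ points. Apply Theorem 3 successively to the finitely many structures on $m+2$ points, and embed the result in $\mathcal X$. This yields a copy of $G^+$ in which isomorphic sets of $m+2$ points have the same color. We take the copy of $G$ inside it.

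**Comparing Second Moments.** Fix $T,P,P'$ as in the lemma. Consider a sample $\tilde T$ in our copy of $G^+$ such that matching its entries with those of $T$ preserves the order, the claims and the labels. Let $x<x'$ be points of this copy that have, over $\tilde T$, the common type of $P\cup P'$.

The structure on these $m+2$ points, together with its scheme, is determined by $\tau=(c(x,x'),c(x',x))$. Hence there are four numbers $\kappa(\tau)\ge0$ such that always
$$\kappa(\tau)\le\mathbb E_{Q\sim A(\tilde T)}[Q(x)Q(x')]\le\kappa(\tau)+1/K.$$

We show that these four numbers are close. Given $\tau$ and $\tau'$, the copy of $G^+$ contains such a sample $\tilde T$ and two sets $R,R'$ of $K$ points each, all of the required type, with the following properties. The set $R$ precedes $R'$, pairs within either set have pattern $\tau$, and pairs between the sets have pattern $\tau'$. In each of $Q(R)^2$ and $Q(R')^2$, the diagonal terms contribute at most $1/K$. Therefore
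$$0\le\mathbb E\big[(Q(R)-Q(R'))^2\big]\le2\big(\kappa(\tau)+2/K\big)-2\kappa(\tau'),$$
which gives $\kappa(\tau')\le\kappa(\tau)+2/K$.

**Wrapping Up.** Let $\kappa=\min_\tau\kappa(\tau)$. For $Q\sim A(T)$ and distinct $x,x'\in P\cup P'$, the moment $\mathbb E[Q(x)Q(x')]$ lies in $[\kappa,\kappa+3/K]$. Expanding the square once more,
$$\mathbb E\big[(Q(P)-Q(P'))^2\big]\le2(\kappa+4/K)-2\kappa=8/K.$$
∎

### 5.3 Proofs of the Corollaries

**Corollary 1.** The set $\{Q\in\mathcal W:L_D(Q)\le\epsilon\}$ contains $A(T)$ with probability at least $\gamma$, so Theorem 1 applies to it. Taking $\sigma_j=-y_j$ gives a member with $L_S(Q)\ge1-\alpha$. The Rademacher bound follows from the identity $\sigma(2Q(x)-1)=1-2\ell(Q;x,\sigma)$. ∎

**Corollary 2.** We may assume $2\delta+\gamma<1$. Let
$$\mathcal W=\{Q:L_D(Q)\le\epsilon,\ \tilde L_D(Q)+\Psi(Q)<1-\alpha\}.$$
Suppose $\Pr[A(T)\in\mathcal W]\ge\gamma$. Then some $S$ satisfies both the assumed bound and the conclusion of Theorem 1. For this $S$, some $Q\in\mathcal W$ has
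$$1-\alpha\le L_S(Q)\le\tilde L_S(Q)\le\tilde L_D(Q)+\Psi(Q),$$
which contradicts the definition of $\mathcal W$.

So, with probability at least $1-2\delta-\gamma$, the output $Q$ has $L_D(Q)\le\epsilon$, it lies outside $\mathcal W$, and the assumed bound holds on $T$. In this event, $\tilde L_T(Q)+\Psi(Q)$ is at least each of $\tilde L_D(Q)$ and $\Psi(Q)$, whose sum is at least $1-\alpha$. ∎

The same proof works when $\tilde\ell$ and $\Psi$ depend on a representation of $Q$, such as weights or a posterior. One applies Theorem 1 to the classifiers represented in $\mathcal W$.

**Corollary 3.** By Sauer's lemma [17], $\mathcal H$ realizes at most five labelings of any four points. So $\mathcal H\cup(-\mathcal H)$ realizes at most ten, and its VC dimension is at most $3$.

Take $D$ from Theorem 1, and let $\bar D$ be $D$ with all labels flipped. Both are realizable and they share a marginal, so they are assigned the same $\mathcal W$. The classifier found in the proof of Corollary 1 has error at most $\alpha$ on the flipped sample, and error at least $1-\epsilon$ under $\bar D$. ∎

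**Corollary 4.** We use the standard device of identifying labels [7, 15]. For each finitely supported $h\in\mathcal H$, replace $*$ by a label unique to $h$.

To learn this class, output the identified concept if such a label appears, and otherwise run a learner for $\mathcal H$. If the identifying label has mass more than $\epsilon$, it is missed with probability at most $e^{-\epsilon m}$. Conditioned on missing it, the sample is i.i.d. from a distribution realizable by $\mathcal H$. This gives the stated sample complexity.

Given a multiclass learner, replace its predictions outside $\{\pm1\}$ by $-1$. This does not increase the loss on any example with a $\pm1$ label. Apply Theorem 1 to the modified learner and to the modified versions of the members of $\mathcal W$ with $L_D\le\epsilon$. The resulting $D$ is finitely supported, so it is realizable by the multiclass class. If a modified classifier has $L_S\ge1-\alpha$, then so does its original. ∎

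### 5.4 Proof of Theorem 2

**Upper Bound.** Run a learner with expected loss at most $d/(m_0+1)$ on the first $m_0=100d$ examples. Average its output over its randomness and over all orderings of these examples. The expected loss is unchanged, so the loss is at most $0.1$ with probability at least $0.9$.

The output now depends only on a multiset of $m_0$ examples. It therefore takes at most $\binom{2N+m_0}{m_0}=2^{O(d\log(N/d))}$ values. Let $\mathcal W$ consist of those with $L_D\le0.1$, and apply Hoeffding's inequality with a union bound.

**The Class for the Lower Bound.** Ramsey's theorem needs too large a domain here. We use a class with many symmetries instead, and obtain homogeneity by averaging over them.

Let $r$ be the largest integer with $d\cdot3^{8r+14}\le N$. For $C=3^{22}$ we have $r\ge1$ and $r=\Theta(\log(N/d))$. Let $V$ be a vector space over $\mathbb F_3$ with a nondegenerate alternating form $\omega$ and an orthogonal decomposition
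$$V=\langle e_-,e_+\rangle\oplus U_-\oplus U_+,\qquad \omega(e_-,e_+)=1,\qquad \dim U_\pm=4r+6.$$

The domain consists of $d$ copies of $V$, and all concepts equal $*$ on any leftover points. A partial concept belongs to the class if $\omega(x,x')=1$ whenever $x$ is negative, $x'$ is positive, and both lie in the same copy. No two points of one copy are shattered, so the VC dimension is at most $d$.

Let $D_0$ draw a uniform label $y$ and the point $e_y+u$, where the *component* $u$ is uniform in $U_y$. For every isometry $\pi$ of $(V,\omega)$, the image $\pi D_0$ is realizable.

**Claim 3.** *For $m',n'\le r$ there is a coupling $(T,S)$ of $D_0^{m'}$ and $D_0^{n'}$ with the following property. For every learner $A$, every $j\le n'$, and an independent uniformly random isometry $\pi$,*
$$\mathbb E\,\ell(A(\pi T);\pi x_j,y_j)\ge0.49,$$
*where $(x_j,y_j)$ is the $j$th example of $S$.*

*Proof.* Draw all labels independently and uniformly. Given the labels, let $\Pi$ be uniform over the pairs $(T,S)$ from the support of $D_0$ whose components are all linearly independent and which satisfy
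$$\omega(x',x)=-y'\quad\text{for every example }(x',y')\text{ of }T\text{ and every point }x\text{ of }S.\tag{3}$$
When the two labels differ, (3) is automatic. When they agree, it prescribes the value of $\omega$ on the two components.

We first check that $\Pi$ has nearly the right marginals. Draw the components of $T$ uniformly. If they are linearly independent, draw each component of $S$ uniformly subject to (3). Declare failure if any component falls in the span of the earlier ones.

Each of these at most $2r$ draws is uniform on an affine space of dimension at least $3r+6$, and the span has at most $3^{2r}$ elements. So the failure probability is at most $\rho:=2r\,3^{-r-6}<0.001$. All successful outcomes are equally likely, so conditioning on success gives $\Pi$. Hence, given the labels, the law of $T$ under $\Pi$ is within total variation distance $\rho$ of its law under $D_0^{m'}$. Drawing $S$ first shows the same for $S$.

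Witt's theorem [6, 16] states that every form-preserving linear isomorphism between subspaces of $V$ extends to an isometry of $V$. Thus any two points outside the span of $T$ that satisfy (3) are related by an isometry that fixes every point of $T$. Consequently, $\mathbb E[A(\pi T)(\pi x)]$ has the same value $f(T)\in[0,1]$ for all such points $x$. Under $\Pi$, the expected loss at position $j$ is
$$\tfrac12\,\mathbb E[f(T)\mid y_j=-1]+\tfrac12\,\mathbb E[1-f(T)\mid y_j=+1]\ge\tfrac12-\rho,$$
because both conditional laws of $T$ are within $\rho$ of $D_0^{m'}$.

Finally, correct each marginal by a maximal coupling. This changes $(T,S)$ with probability at most $2\rho$, so the expected loss remains at least $1/2-3\rho\ge0.49$. ∎

**Wrapping Up.** Let $A$ be a learner on $m\le dr/20$ examples. Choose independent uniform isometries $\pi_1,\dots,\pi_d$. Let $D$ pick a uniform copy $i$ and draw from $\pi_iD_0$ in that copy.

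Couple $T,S\sim D^m$ as follows. First draw the copy indices of all $2m$ examples independently. Then treat the copies independently. In a copy that receives at most $r$ examples, use Claim 3 and apply $\pi_i$. In the other copies, sample independently.

Fix an example of $S$. By Markov's inequality, at least $r$ other examples share its copy with probability at most $2m/(dr)\le0.1$. If this does not happen, we condition on the indices and on all other copies, and Claim 3 applies. Therefore
$$\mathbb E\,L_S(A(T))\ge0.9\cdot0.49>0.44.$$
Fix isometries for which this expectation exceeds $0.44$.

Suppose a set $\mathcal W$ as in Section 2.2 exists for this $D$. By a union bound, $L_S(A(T))\le0.2$ with probability at least $0.8$ under any coupling. The expectation is then at most $0.36$, a contradiction. So certifiable learning requires $m>dr/20=\Omega(d\log(N/d))$. ∎

## 6 Discussion

Thresholds show that uniform convergence can succeed where every KL-based PAC-Bayes analysis fails [11]. Theorem 1 gives the next separation: learning can succeed where every uniform convergence analysis fails.

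**Scope.** Two features of the result are necessary. First, partial concepts or infinitely many labels are needed, because learnable total classes with finitely many labels satisfy uniform convergence [7]. Second, the distribution must depend on $n$, because for a fixed distribution on a countable domain the empirical measure converges in total variation.

The theorem does not address sets $\mathcal W$ that depend on the sample, or arguments that first replace the output by a distribution-dependent surrogate predictor [13]. Leave-one-out arguments are also unaffected, and they do prove that $\mathcal H$ is learnable.

**Open questions.** Theorem 2 gives the optimal domain size for a constant deviation, but our proof of near-shattering needs a Ramsey-sized domain. We do not know whether $2^{\mathrm{poly}(m,n)}$ points suffice for it. We also lack a combinatorial characterization of the partial classes that are certifiably learnable. In particular, does a finite Littlestone dimension suffice? The Ramsey theorems for trees developed in [9] may be relevant to such a characterization.
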